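# Tiered Reinforcement Learning: The Exact Price of Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

In tiered reinforcement learning, one algorithm explores on risk-tolerant users and another exploits its data for risk-averse users. Huang et al. (2022) showed that Pessimistic Value Iteration (PVI) gives the second group regret independent of the number of episodes $K$. When optimal actions are tied, their upper bound scales with $1/d_{\min}$, the inverse of the smallest optimal occupancy, while their lower bound is only logarithmic in it.

We show that polynomial dependence is forced by pessimism itself, and we determine its exponent. Call an exploiter $\beta$-pessimistic if it competes with a riskless optimal policy at rate $N^{-\beta}$ in the visit counts. Hoeffding bonuses give $\beta=1/2$ and variance-aware bonuses give $\beta=1$. For a fixed gap and horizon $H$, the best worst-case regret over **all** such exploiters is
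$$\tilde\Theta\big(K^{(1-\theta)/2}\big),\qquad \theta=\Big(\frac{1-\beta}{\beta}\Big)^{H-2}.$$
The best exponent of $1/d_{\min}$ is $(1-\theta)/(1+\theta)$. In particular, no $1$-pessimistic exploiter improves the $1/(d_{\min}\Delta_{\min})$ rate of Huang et al. beyond logarithms. We also give a four-state example in which optimistic value iteration has regret $O(\log K)$, while PVI run on its data has regret $\Omega(\sqrt K/\log K)$.

## 1 Introduction

Medical treatment and recommendation both involve users who differ in how much experimentation they will accept. The tiered framework of Huang et al. (2022) serves them separately. An online algorithm $\mathrm{Alg}^{\mathrm O}$ learns on the risk-tolerant group, and an exploiter $\mathrm{Alg}^{\mathrm E}$ uses the resulting data to serve the risk-averse group. Pessimism is attractive for the second task because of its offline guarantee: the output competes with a well-tested policy, however poor the rest of the data are.

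Under a positive gap $\Delta_{\min}$, Theorem 4.9 of Huang et al. bounds the regret of PVI by a constant. If the optimal policy is not unique, that constant contains a term $\tilde O(1/(d_{\min}\Delta_{\min}))$. Since $d_{\min}$ can be arbitrarily small even with four states, the constant can far exceed the online regret. Their Theorem C.3 shows only that $\log(1/d_{\min})$ is necessary. This leaves an exponential gap and the following question:

> **Can an exploiter keep the offline guarantee of pessimism without paying a power of $1/d_{\min}$?**

**Our first contribution** is an example (Sec. 3.1). With the same Bernstein bonus in both tiers, the risk-averse users suffer exponentially more regret than the users who explore. This persists when the tiers pool their data.

**Our second contribution**, and our main result, is an information-theoretic lower bound (Sec. 3.2) with a matching upper bound (Sec. 4.1). The lower bound assumes only that the exploiter has an offline guarantee, so no change of bonus or algorithm avoids it while keeping that guarantee.

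**Our third contribution** is a sharp threshold at $\beta=1/2$ (Sec. 4.2). Every $\beta>1/2$ forces regret $\tilde\Omega(\sqrt K)$ already at horizon $O(\log\log K)$. At $\beta=1/2$, regret polynomial in $H$ and $\log K$ is attainable. The Hoeffding version of PVI does not attain it: its regret can be exponential in $H$.

**Closest Related Work.** Huang and He (2023) extend tiered RL to different environments in the two tiers, assuming unique optimal policies. Wang, Cui and Du (2022) prove fast gap-dependent offline rates when *all* optimal policies are covered. Their appendix gives an instance where a particular PVI algorithm prefers a poorly covered optimal branch and then errs. Our constructions share this mechanism. We show that an offline guarantee forces it on every algorithm, even with low-regret data, and we compute its exact cost.

Wang, Oertell et al. (2024) and Wang, Zhou et al. (2024) prove variance-aware offline guarantees. Rashidinejad et al. (2021) study when pessimism recovers the $1/n$ imitation rate of Rajaraman et al. (2020). Our lower bound shows that variance-aware guarantees are incompatible with that rate when the expert randomizes among optimal actions.

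## 2 Preliminary and Problem Formulation

**Tabular MDPs.** There are $S$ states, $A$ actions, a horizon $H\ge3$ and a fixed initial state $s_1$. Rewards $r_h(s,a)\in[0,1]$ are known, and transitions $P_h$ are unknown. We write $V^\pi=V_1^\pi(s_1)$ and use $d_h^\pi$ for the occupancy of $\pi$.

**Gap-Dependent Setting.** Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, with smallest positive value $\Delta_{\min}$. Let $d_{\min}$ be the smallest positive $d_h^\pi(s,a)$ over deterministic optimal policies $\pi$.

**Tiered Protocol.** In episode $k$, both algorithms receive the $k-1$ earlier trajectories of $\mathrm{Alg}^{\mathrm O}$. They output Markov policies $\pi^{\mathrm O}_k$ and $\pi^{\mathrm E}_k$. The exploiter may randomize and may output stochastic policies. Its regret is
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})=\mathbb E\sum_{k\le K}\big(V^*-V^{\pi^{\mathrm E}_k}\big),$$
and the online regret is defined in the same way. We fix $\alpha>1$, let constants depend on it, and adopt Condition 4.6 of Huang et al.

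**Condition 2.1.** $\mathrm{Alg}^{\mathrm O}$ plays deterministic policies, possibly drawn at random, and for all $k\ge2$,
$$\Pr\Big(\sum_{j\le k}\big(V^*-V^{\pi_j^{\mathrm O}}\big)>C_1+\alpha C_2\log k\Big)\le k^{-\alpha}.$$

**Pessimistic Exploiters.** A deterministic policy is *riskless* if its return is almost surely constant. For a behavior policy with occupancy $\mu$, put
$$W_\beta(\pi,\mu,n)=\sum_{h,s,a:\ d_h^\pi(s,a)>0}\frac{d_h^\pi(s,a)}{(n\mu_h(s,a))^\beta}.$$

**Definition 2.2.** Let $\beta\in[1/2,1]$, and let $B_n\ge1$ be nondecreasing in $n$, possibly depending on $S,A,H$. An exploiter is *$\beta$-pessimistic with factor $B_n$* if the following holds for every MDP, behavior policy, riskless optimal policy $\pi^*$ and $n\ge1$. Given $n$ independent trajectories, its output $\hat\pi$ satisfies
$$\Pr\big(V^*-V^{\hat\pi}\le B_nW_\beta(\pi^*,\mu,n)\big)\ge9/10.$$

This is a weak consequence of the usual guarantees. For example, second-order offline bounds have the form
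$$\tilde O\Big(\sqrt{C^\pi\,\mathrm{Var}_\pi/n}+C^\pi/n\Big),\qquad C^\pi=\max_{h,s,a}\frac{d_h^\pi(s,a)}{\mu_h(s,a)},$$
where $\mathrm{Var}_\pi$ is the variance of the comparator's return. Any algorithm with such a bound is $1$-pessimistic, because $C^\pi/n\le W_1$.

Throughout, with $0^0=1$,
$$\gamma=(1-\beta)/\beta,\qquad\theta=\gamma^{H-2}.$$

**Pessimistic Value Iteration.** Let $N_h$ denote visit counts and $\hat P_h$ the empirical transitions, set to zero on unvisited pairs. Let $\sigma_p(f)$ be the standard deviation of $f$ under $p$, with $\sigma_0=0$. In episode $k$, put
$$\ell_k=\log(SAHk^{S+1+\alpha}),\qquad u_h(s,a)=\min\{1,\ell_k/N_h(s,a)\}.$$
The algorithm $\mathrm{PVI}_\beta$ sets $\hat Q_H=r_H$, $\hat V_h=\max_a\hat Q_h$ and, for $h<H$,
$$b_h=2\sigma_{\hat P_h}(\hat V_{h+1})\sqrt{u_h}+3Hu_h^\beta,\qquad \hat Q_h=\max\{r_h+\hat P_h\hat V_{h+1}-b_h,\ 0\}.\tag{1}$$
It acts greedily and breaks ties by the lowest index. This is the exploiter of Huang et al. with a particular bonus, which is of Bernstein type when $\beta=1$. We write $\mathrm{PVI}^+_\beta$ for the same algorithm run on the rewards $r+1$. This shift changes no policy's regret.

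## 3 Lower Bound of Regret($\mathrm{Alg}^{\mathrm E}$) under Pessimism

Our hard instances are *chains*. Let $m=H-2$. Fix weights $1=w_1\ge\dots\ge w_{m+1}=d>0$, a gap $\Delta\in(0,1/2]$ and a label $v\in\{1,2\}$.

The states are the initial state $z$ and three absorbing states $\langle0\rangle,\langle\frac12\rangle,\langle1\rangle$. The only reward is paid at step $H$, and equals $x$ in state $\langle x\rangle$. The two actions at $z$ work as follows.

- At a step $h\le m$, *gambling* leads to $\langle0\rangle$ or $\langle1\rangle$ with equal probability. *Continuing* leads to $z$ with probability $w_{h+1}/w_h$, and otherwise to $\langle\frac12\rangle$.
- At step $m+1$, action $v$ leads to $\langle\frac12\rangle$. The other action leads to $\langle0\rangle$ with probability $2\Delta$, and otherwise to $\langle\frac12\rangle$.

The only suboptimal action is the wrong one at $(m+1,z)$, so $\Delta_{\min}=\Delta$. If $w_2\le1/2$ and $d\le w_m/2$, then $d_{\min}=d$. The policy that always continues and then plays $v$ is optimal and riskless.

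### 3.1 Warm-Up: An Optimistic Learner and a Pessimistic Exploiter

Let OVI be the optimistic counterpart of $\mathrm{PVI}_1$, in the style of Azar et al. (2017). It sets $\bar Q_H=r_H$ and
$$\bar Q_h=\min\{r_h+\hat P_h\bar V_{h+1}+b_h,\ 2H\},$$
with the bonus in (1) computed from $\bar V_{h+1}=\max_a\bar Q_{h+1}$. It also acts greedily.

**Theorem 3.1.** *Let $\mathrm{Alg}^{\mathrm O}=\mathrm{OVI}$ and $\mathrm{Alg}^{\mathrm E}=\mathrm{PVI}_1$. For all large $K$, the chain with $H=3$, $\Delta=1/2$, $v=2$ and $d=1/(\sqrt K\log K)$ satisfies*
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm O})=O(\log K),\qquad \mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})=\Omega(\sqrt K/\log K).$$
*The same holds if both algorithms use the trajectories of both tiers.*

**Proof Sketch.** Continuing looks noiseless, so OVI tries it only $\tilde O(\sqrt K)$ times and never sees $(2,z)$. Whenever OVI gambles although the gamble has the lower empirical mean, the gamble must have the wider confidence interval. PVI then continues, and errs at $(2,z)$. The full proof is in Appx. A.2.

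### 3.2 Lower Bound for Every Pessimistic Exploiter

**Theorem 3.2.** *Let $\beta\in(1/2,1]$, $H\ge3$ and $\Delta\in(0,1/2]$. Let $\mathrm{Alg}^{\mathrm E}$ be any $\beta$-pessimistic exploiter with factor $B_n$. Given $K$, put*
$$\tau=(120H^{3/2}B_K)^{1/(2\beta-1)},\qquad R=\sqrt K/\tau,$$
*and assume $R^{1-\gamma}\ge2$ and $4\Delta R^{\gamma^{H-3}}\ge1$. Then there is a chain with $\Delta_{\min}=\Delta$, and an $\mathrm{Alg}^{\mathrm O}$ satisfying Cond. 2.1 on it with $C_1=C_2=1$, such that*
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})\ \ge\ \frac1{384}\Big(\frac{\sqrt K}{\tau}\Big)^{1-\theta}=\frac1{384}\Big(\frac1{8\tau^2d_{\min}\Delta_{\min}}\Big)^{\frac{1-\theta}{1+\theta}}.$$
*If $\Delta=1/2$, one can take $\mathrm{Alg}^{\mathrm O}$ to have zero regret.*

**Proof Sketch.** The data cannot exclude an MDP in which every gamble costs about $K^{-1/2}$. We arrange that $B_KW_\beta$ is smaller than this cost for the riskless policy. The exploiter must therefore continue at every step, and it reaches $(m+1,z)$ far more often than the data do. Each additional step amplifies this mismatch, which produces the exponent $\theta$. The full proof is in Appx. A.1.

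## 4 The Exact Price of Pessimism

### 4.1 Pessimistic Value Iteration Attains the Lower Bound

**Lemma 4.1.** *For $\beta\in[1/2,1]$, both $\mathrm{PVI}_\beta$ and $\mathrm{PVI}^+_\beta$ are $\beta$-pessimistic with $B_n=480H^2\ell_{n+1}$.*

**Theorem 4.2.** *Let $\beta\in[1/2,1]$ and $\chi=1+\sum_{i=0}^{H-3}\gamma^i$. Run $\mathrm{PVI}^+_\beta$ on any MDP, with any $\mathrm{Alg}^{\mathrm O}$ satisfying Cond. 2.1. There is a nondecreasing $\Gamma_k=\mathrm{poly}(S,A,H,C_1,C_2,\log k)$ such that, for each $k\ge2$, with probability at least $1-3k^{-\alpha}$,*
$$V^*-V^{\pi_k^{\mathrm E}}\le\frac{H\Gamma_k^\chi}{\Delta_{\min}}(k-1)^{-(1+\theta)/2}.\tag{2}$$
*Consequently,*
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})\le O(H)+\frac{H\Gamma_K^\chi}{\Delta_{\min}}K^{(1-\theta)/2}(1+\log K).$$

The proofs are in Appx. B. They track the ratio between the exploiter's occupancy and the visit counts. This ratio obeys the same recursion that generates the hard instance.

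**Corollary 4.3.** *Fix $\beta\in(1/2,1]$, $H\ge3$, $S\ge4$, $A\ge2$, $\Delta_{\min}\in(0,1/2]$ and $C_1,C_2\ge1$. Consider $\beta$-pessimistic exploiters with $B_n=\mathrm{polylog}(n)$, in the worst case over MDPs and online algorithms satisfying Cond. 2.1.*

1. *The optimal regret is $\tilde\Theta(K^{(1-\theta)/2})$.*
2. *The smallest $\kappa$ for which a $K$-independent bound $\tilde O(d_{\min}^{-\kappa})$ is attainable is $\kappa=(1-\theta)/(1+\theta)$.*

*Proof.* The lower bounds follow from Thm. 3.2 as $K\to\infty$. For larger $S$ and $A$, add unreachable states, and add actions that gamble at steps $h\le m$ and are wrong at step $m+1$. The same proof applies.

The first upper bound follows from Lem. 4.1 and Thm. 4.2. For the second, a suboptimal deterministic policy loses at least $d_{\min}\Delta_{\min}$, as Huang et al. observe. Indeed, at the first step where it errs with positive probability, its state distribution is that of a deterministic optimal policy. Hence (2) forces zero loss beyond some $K_0=\tilde O(d_{\min}^{-2/(1+\theta)})$. Sum (2) up to $K_0$ and add $O(H)$ for the failure events. ∎

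### 4.2 The Boundary Case $\beta=1/2$

At $\beta=1/2$, Thm. 4.2 is polylogarithmic in $K$ but exponential in $H$. Exponential growth does occur for the Hoeffding bonus in Appendix F.1 of Huang et al.

**Theorem 4.4.** *Let $A\ge32$ and $H\ge3$. Run PVI with bonus $\Lambda_k/\sqrt{N_h(s,a)}$ at every step, where $\Lambda_k=HS\sqrt{\log(SAHk^\alpha)}$. There are an MDP with $S=4$ and $\Delta_{\min}=1/2$, a zero-regret $\mathrm{Alg}^{\mathrm O}$, and $K\le\mathrm{poly}(H,\log A)\,A^{2(H-2)}$ such that*
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})\ge\tfrac1{96}(A/16)^{H-2}.$$

Unlike the loss in Thm. 3.2, this one can be avoided without weakening $\beta$. Let $\hat\mu_h(a|s)=N_h(s,a)/N_h(s)$ be the cloned policy, chosen arbitrarily at unvisited states. Let $\bar J$ be the average return of the $n=k-1$ trajectories, and put $\omega=4H^2\sqrt{SA\ell_k/n}$. *Guarded cloning* plays the $\mathrm{PVI}_{1/2}$ policy if $\hat V_1(s_1)\ge\bar J+\omega$, and plays $\hat\mu$ otherwise.

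**Theorem 4.5.** *Guarded cloning is $\frac12$-pessimistic with $B_n=480H^2\ell_{n+1}+8H^2\sqrt{SA\ell_{n+1}}$. Under Cond. 2.1, its regret is*
$$O\big((C_1+C_2+S^2AH^3)\log^2(SAHK)\big).$$

### 4.3 Interpretation of Results

For $\beta=1$ and $H=3$, Thm. 3.2 gives $\tilde\Omega(1/(d_{\min}\Delta_{\min}))$. This matches Theorem 4.9(ii) of Huang et al. in both parameters, and it applies to every exploiter with a second-order offline guarantee.

For any fixed $\beta>1/2$, some $H=O(\log\log K)$ gives $\theta\le1/\log K$. With $\Delta=1/2$ and $B_K=\mathrm{poly}(H,\log K)$, the lower bound is then $\tilde\Omega(\sqrt K)$. This is the rate one expects with no gap at all. By Thm. 4.5, the threshold is exactly $\beta=1/2$.

Our instances depend on $K$, so they are consistent with finite regret on each fixed MDP. Theorems 3.2 and 4.4 follow the protocol of Huang et al. in discarding the exploiter's trajectories. Like their Theorem C.3, both choose $\mathrm{Alg}^{\mathrm O}$ adversarially. Theorem 3.1 removes these two restrictions for one concrete pair of algorithms.

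## 5 Conclusion

We determined how the strength of an exploiter's offline guarantee controls its regret in tiered RL. Any polynomial improvement over the Hoeffding rate forces a power of $1/d_{\min}$, and the variance-aware rate forces the full first power.

Two questions remain. **(i)** Our exponents of $K$ and $d_{\min}$ are exact, but the dependence on $S$, $A$ and $H$ is not. **(ii)** We do not characterize which online algorithms avoid the lower bound.

## Appendix A: Lower Bounds

### A.1 Proof of Theorem 3.2

**Step 1: Construction of the MDP.** Put $t_h=\tau R^{\gamma^{h-1}}$ for $1\le h\le m+1$. Then $\sqrt K=t_1\ge\dots\ge t_{m+1}=\tau R^\theta\ge1$, and
$$t_h^{1-\beta}\,t_{h+1}^{-\beta}=\tau^{1-2\beta}.\tag{3}$$
Let $M_v$ be the chain with label $v$ and
$$w_h=t_h/\sqrt K\quad(h\le m),\qquad d=1/(8\Delta\sqrt K\,t_{m+1}).$$
The second assumption on $R$ gives $d/w_m=1/(8\Delta t_mt_{m+1})\le1/2$. If $m\ge2$, the first gives $w_2=R^{\gamma-1}\le1/2$. If $m=1$, then $w_2=d\le1/2$. Thus $d_{\min}=d$ and $d\Delta=1/(8\tau^2R^{1+\theta})$, which proves the equality in the theorem.

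**Step 2: Construction of $\mathrm{Alg}^{\mathrm O}$.** In each of the first $K$ episodes, draw a deterministic policy afresh. Independently at each $h\le m$, it continues with probability $t_{h+1}/t_h$. At $(m+1,z)$ its action is uniform, and in absorbing states it plays action 1. After episode $K$, always gamble.

The occupancy $\mu$ in the first $K$ episodes satisfies, for $h\le m$,
$$K\mu_h(z)=t_h^2,\qquad K\mu_h(z,\text{continue})=t_ht_{h+1},\qquad K\mu_{m+1}(z)=\sqrt K\,t_{m+1}d=\frac1{8\Delta}.\tag{4}$$
The losses $X_j=V^*-V^{\pi_j^{\mathrm O}}\in[0,1]$ are independent, with total mean $1/16$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_jX_j)\le e^{1/8}$. Markov's inequality gives Cond. 2.1 with $C_1=C_2=1$.

**Step 3: Coverage of the riskless policy.** Let $\pi^*$ always continue, then play $v$, and use action 1 in absorbing states. Put $\zeta=\tau^{1-2\beta}/\sqrt K$. The terms of $W_\beta(\pi^*,\mu,K)$ are bounded as follows.

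- At $(h,z)$ with $h\le m$, the term is $w_h(t_ht_{h+1})^{-\beta}=\zeta$, by (3).
- At $(m+1,z)$, it is at most $2d^{1-\beta}(\sqrt K\,t_{m+1})^{-\beta}\le2w_m^{1-\beta}(\sqrt K\,t_{m+1})^{-\beta}=2\zeta$.
- At $(h,\langle\frac12\rangle)$ with $2\le h\le H$, we have $K\mu_h\ge t_1t_2(1-w_2)\ge t_1t_2/2$. The term is therefore at most $2\zeta$.

The sum is at most $(3m+4)\zeta\le3H\zeta$. Put $\lambda=1/(10\sqrt{HK})$. For $K/2\le n<K$,
$$B_nW_\beta(\pi^*,\mu,n)\le6HB_K\zeta=\lambda/2.\tag{5}$$

**Step 4: The exploiter must continue.** Fix such an $n$, and let $\hat\pi$ be the output on $n$ trajectories. Write $c(\pi)=\prod_{h\le m}\pi_h(\text{continue}\mid z)$.

Let $M_v'$ agree with $M_v$, except that the gamble at step $h$ reaches $\langle1\rangle$ with probability $1/2-\lambda/w_h$. Here $\lambda/w_h=1/(10\sqrt H\,t_h)\le1/4$. In $M_v'$, the policy $\pi^*$ is still optimal and riskless, and (5) is unchanged. Every policy $\pi$ loses at least $\lambda(1-c(\pi))$ there, because the weight $w_h$ cancels in the cost of the gamble at step $h$. Definition 2.2 therefore gives
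$$\Pr_{M_v'}\big(c(\hat\pi)\ge1/2\big)\ge9/10.$$

For $x\le1/4$, $\mathrm{kl}(\frac12\,\|\,\frac12-x)=-\frac12\log(1-4x^2)\le4x^2$. By the chain rule and (4), the divergence between the data laws under $M_v$ and $M_v'$ is at most
$$\sum_{h\le m}t_h^2\cdot\frac4{100Ht_h^2}\le0.04.$$
By Pinsker's inequality, their total variation distance is below $0.15$. Hence $\Pr_{M_v}(c(\hat\pi)\ge1/2)\ge3/4$, and $\mathbb E_{M_v}c(\hat\pi)\ge3/8$.

**Step 5: The exploiter cannot identify $v$.** In $M_v$, the loss of $\hat\pi$ is $d\Delta f_v$, where
$$f_v=c(\hat\pi)\big(1-\hat\pi_{m+1}(v\mid z)\big)\in[0,1],\qquad f_1+f_2\ge c(\hat\pi).$$
The two MDPs differ only at $(m+1,z)$, where their transitions are $2\Delta$ apart in total variation. By (4), their data laws are at most $2\Delta/(8\Delta)=1/4$ apart. Therefore
$$\mathbb E_{M_1}f_1+\mathbb E_{M_2}f_2\ge\mathbb E_{M_1}c(\hat\pi)-1/4\ge1/8.$$
There are $\lfloor K/2\rfloor\ge K/3$ admissible values of $n$. For some $v$, the regret is thus at least $Kd\Delta/48=R^{1-\theta}/384$.

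If $\Delta=1/2$, let $\mathrm{Alg}^{\mathrm O}$ play $v$ at $(m+1,z)$, so that it has zero regret. The bounds of Steps 3 and 4 remain valid. The data laws in Step 5 differ only if $(m+1,z)$ is visited, which has probability at most $1/4$. ∎

### A.2 Proof of Theorem 3.1

The argument covers both protocols. Write $\mathsf g$ and $\mathsf c$ for gambling and continuing at the root. Put $L=\log K$ and $T=\lceil\sqrt K L^{3/4}\rceil$. For $\sqrt K\le k\le K$, we have $3L\le\ell_k=O(L)$. At $(2,\langle x\rangle)$, each action has
$$\bar Q_2=\min\{x+9u,6\},\qquad\hat Q_2=\max\{x-9u,0\}.$$

**Step 1: Online regret.** At $(2,z)$, the correct action has $\bar Q_2\ge1/2$ and the wrong action has $\bar Q_2\le9u$. OVI plays the wrong action only while its count is at most $18\ell_K$. Its regret is therefore at most $9\ell_K+1$.

**Step 2: A good event.** Draw the outcomes of each root action in advance. Let $y_j$ be the frequency of $\langle1\rangle$ in the first $j$ recorded gambles. Let $\hat d_j$ be the frequency of $z$ in the first $j$ recorded continuations. Consider these events:

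1. $|y_j-1/2|\le\sqrt{L/j}$ for all $j\le2K$.
2. $\hat d_j\le L^{1/4}d=L^{-3/4}K^{-1/2}$ for all $j\ge1$.
3. None of OVI's own first $T$ continuations reaches $z$.
4. If OVI makes $\lceil K/4\rceil$ gambles, each outcome occurs at least $K/10$ times among them.
5. $y_j\le1/2-K^{-1/2}$ for all $j\in[K/4,2K]$.

Events 1 and 4 have probability $1-o(1)$ by Hoeffding's inequality, and event 3 does by a union bound. Event 2 fails with probability at most $L^{-1/4}$, by Doob's maximal inequality for the reverse martingale $\hat d_j$. By Donsker's theorem, the probability of event 5 has lower limit at least
$$\Pr\big(\mathsf W_t<-2t\text{ for all }t\in[1/4,2]\big)>0,$$
where $\mathsf W$ is standard Brownian motion. We work on the intersection, whose probability is bounded away from zero.

We also need a balancing fact: if OVI has visited $(2,\langle x\rangle)$ $j$ times, both actions there have
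$$u\le4\ell_K/j.\tag{6}$$
To see this, let $N$ be the smaller of the two current counts. OVI never chose the other action while its count exceeded $\max\{N,2\ell_K\}$. So $j\le N+\max\{N,2\ell_K\}+1\le4\max\{N,\ell_K\}$, which gives (6).

**Step 3: OVI continues fewer than $T$ times.** Let $\sqrt K\le k\le K$. Write $u=u_1(z,\mathsf g)$, and let $y$ and $\hat d$ be the current frequencies. If $\mathsf g$ is unvisited, then $\bar Q_1(\mathsf g)=6$. Otherwise, $|y-1/2|\le\sqrt{u/3}$ by event 1.

On $\langle0\rangle$ and $\langle1\rangle$, write $\bar V_2=V_2^*+f$ with $0\le f\le6$. Then
$$\sigma_{\hat P}(\bar V_2)\ge\tfrac12-\sqrt{u/3}-\sqrt{6\hat Pf},\qquad 2\sqrt{6u\hat Pf}\le\hat Pf+6u.$$
The untruncated value of $\mathsf g$ is thus at least $\frac12-\sqrt{u/3}+\sqrt u-2u/\sqrt3+3u$. Since $u\ge L/K$,
$$\bar Q_1(\mathsf g)\ge\tfrac12+0.4\sqrt{L/K}.$$
Once OVI has continued $T-1$ times, we have $k\ge\sqrt K$. Events 2 and 3 and (6) then give
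$$\bar Q_1(\mathsf c)\le\tfrac12+O\Big(L/T+\hat d+\sqrt{\hat dL/T}\Big)=\tfrac12+O(L^{1/4}/\sqrt K).$$
For large $K$, OVI does not continue again.

**Step 4: PVI continues whenever OVI gambles.** Take $k\in(K/2,K]$ in which OVI gambles. By Step 3, the count of $\mathsf g$ lies in $[K/4,2K]$. By event 4 and (6), both value estimates at $(2,\langle0\rangle)$ and $(2,\langle1\rangle)$ are accurate to $O(L/K)$. With $\psi=2\sqrt{y(1-y)u_1(z,\mathsf g)}=O(\sqrt{L/K})$,
$$\bar Q_1(\mathsf g)=y+\psi+O(L/K),\qquad\hat Q_1(\mathsf g)=y-\psi+O(L/K).$$

Put $\rho=9u_1(z,\mathsf c)+9u_2(\langle\frac12\rangle,1)$. Since $\bar Q_1(\mathsf c)\le\bar Q_1(\mathsf g)<1$, neither $\bar Q_1(\mathsf c)$ nor $\bar V_2(\langle\frac12\rangle)$ is truncated. Hence $\bar Q_1(\mathsf c)\ge\frac12+\rho-6\hat d$, and so $\rho=O(\sqrt{L/K})$. As $\hat V_2\in[0,1]$, event 2 gives
$$\hat Q_1(\mathsf c)\ge\tfrac12-\rho-\hat d-2\sqrt{\hat d\rho}\ge1-\bar Q_1(\mathsf c)-o(K^{-1/2}).$$
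Using $\bar Q_1(\mathsf c)\le\bar Q_1(\mathsf g)$ and event 5,
$$\hat Q_1(\mathsf c)-\hat Q_1(\mathsf g)\ge1-2y-o(K^{-1/2})>0.$$

OVI never visits $(2,z)$. By induction, action 2 is never tried there: its pessimistic value stays zero, so PVI selects action 1. PVI thus loses $d/2$ in at least $K/2-T$ episodes. Its expected regret is $\Omega(Kd)$. ∎

### A.3 Proof of Theorem 4.4

**Step 1: Construction.** Modify the chain by replacing the gamble with $A-1$ *exit* actions, each leading surely to $\langle\frac12\rangle$. At $(m+1,z)$, every action other than $v\in\{1,2\}$ leads to $\langle0\rangle$. Put $p=16/(A+15)$, and set $w_{h+1}/w_h=p/100$ for $h<m$.

The online algorithm continues with probability $p$ and takes each exit with probability $p/16$. It plays $v$ at $(m+1,z)$ and action 1 in absorbing states, so it has zero regret.

In $n$ trajectories, each exit at step $h\le m$ has expected count
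$$\nu_h=n(p^2/100)^{h-1}p/16,$$
and continuing has expected count $16\nu_h$. Let $K$ be the least positive integer for which $\nu_m\ge100H^2\Lambda_K^2$ at $n=K/2$. Since $10/p\le A$, it has the stated size. Set $d=1/(4Kp^m)$, which is at most $w_m$.

**Step 2: PVI continues at every step.** Fix $n=k-1\in[K/2,K)$. By Chernoff's bound, all these counts lie between $1/2$ and $3/2$ times their means, except with probability $2AHe^{-\nu_m/12}\le1/4$. The state $(m+1,z)$ is visited with probability at most $1/4$. We work on the remaining event, which has probability at least $1/2$. On it, the empirical probability of staying at $z$ after continuing is at most $3p/100$ for $h<m$, and is zero for $h=m$.

Put $\phi_h=\hat V_h(\langle\frac12\rangle)$ and $\kappa_h=\Lambda_k/\sqrt{\nu_h}\le1/(10H)$. For $2\le h\le H$, the sequence $\phi_h$ is nondecreasing and at least $1/2-\sqrt2/10$. Every exit satisfies
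$$0<\phi_{h+1}-\sqrt2\kappa_h\le\hat Q_h(z,\text{exit})\le\phi_{h+1}-0.81\kappa_h.$$
For $h<m$, it follows that $\hat V_{h+1}(z)\ge\phi_{h+1}-\sqrt2\kappa_{h+1}$, where $\kappa_{h+1}=10\kappa_h/p$. For all $h\le m$, therefore,
$$\hat Q_h(z,\text{continue})\ge\phi_{h+1}-\big(1/\sqrt8+0.3\sqrt2\big)\kappa_h\ge\phi_{h+1}-0.78\kappa_h.$$
So PVI always continues.

**Step 3: Regret.** On this event the data have the same law for both values of $v$. The two expected losses thus sum to at least $d/4$. For one value of $v$, the regret is at least $Kd/24=p^{-m}/96\ge(A/16)^m/96$. ∎

## Appendix B: Analysis of Pessimistic Value Iteration

Fix $k\ge2$, and put $n=k-1$ and $\ell=\ell_k$. Let $\hat\pi$ be the greedy policy. To cover the shifted algorithm, we allow rewards in $[0,2]$, so values lie in $[0,2H]$.

### B.1 Concentration and Surplus

The first inequality below is a Hellinger form of the mean-to-variance inequality used by Wang, Oertell et al. (2024).

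**Lemma B.1.** *Let $p,q$ be distributions with $\sum(\sqrt p-\sqrt q)^2\le\eta$, and let $0\le f\le F$. For every $c>0$,*
$$|pf-qf|\le2\sigma_p(f)\sqrt\eta+F\eta,\qquad qf\le(1+c)\,pf+(1+1/c)F\eta.$$

*Proof.* For the first bound, multiply $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ by $f-pf$, sum, and apply Cauchy–Schwarz. The second follows from $q\le(1+c)p+(1+1/c)(\sqrt q-\sqrt p)^2$. ∎

Let $\mathcal E$ be the event that $\sum(\sqrt{\hat P_h}-\sqrt{P_h})^2\le\ell/N_h(s,a)$ at every visited pair with $h<H$. For $j$ independent samples on $S$ points,
$$\Pr\big(\mathrm{KL}(\hat P\|P)>x\big)\le(j+1)^Se^{-jx}$$
(Cover and Thomas, Theorem 11.2.1). The Hellinger sum is at most the KL divergence. Drawing each pair's transitions in advance and taking a union bound over pairs and $j<k$ gives $\Pr(\mathcal E)\ge1-k^{-\alpha}$.

We work on $\mathcal E$. For $h<H$, apply Lem. B.1 when $u_h<1$ and the trivial bound $2H$ when $u_h=1$. This gives
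$$|(\hat P_h-P_h)\hat V_{h+1}|\le b_h-Hu_h^\beta,\qquad b_h\le5H\sqrt{u_h},\qquad|(\hat P_h-P_h)f|\le4H\sqrt{u_h},\tag{7}$$
where $f$ is any function with values in $[0,2H]$.

Following Simchowitz and Jamieson (2019) and Huang et al., define the surplus $E_h=r_h+P_h\hat V_{h+1}-\hat Q_h$, with $E_H=0$. For $h<H$,
$$E_h=\min\{(P_h-\hat P_h)\hat V_{h+1}+b_h,\ \ r_h+P_h\hat V_{h+1}\}.$$
Thus $0\le E_h\le2b_h$. For $\mathrm{PVI}_\beta^+$, where $r_h\ge1$, we also have $E_h\ge u_h^\beta$ for $h<H$.

By telescoping, $V_h^{\hat\pi}-\hat V_h$ is the expected sum of the remaining surpluses under $\hat\pi$. In particular, $\hat V_h\le V_h^{\hat\pi}$. Hence $U_h=V_h^*-\hat V_h\in[0,2H]$ satisfies, for $a=\hat\pi_h(s)$,
$$U_h(s)\ge\Delta_h(s,a),\qquad U_h(s)\ge E_h(s,a),\qquad U_1(s_1)\ge d_h^{\hat\pi}(s)E_h(s,a).\tag{8}$$

### B.2 Proof of Lemma 4.1

Let $(h,s,a)$, with $h<H$, lie in the support of a riskless optimal policy $\pi^*$. Then $a$ is optimal, so $U_h(s)\le P_hU_{h+1}+2b_h$. Moreover, $V^*_{h+1}$ is constant on the support of $P_h(\cdot|s,a)$.

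If $u=u_h(s,a)<1$, Lem. B.1 gives
$$\sigma^2_{\hat P_h}(\hat V_{h+1})=\sigma^2_{\hat P_h}(U_{h+1})\le2H\hat P_hU_{h+1}\le4HP_hU_{h+1}+8H^2u.$$
Consequently,
$$2b_h\le8\sqrt{Hu\,P_hU_{h+1}}+18Hu^\beta\le\tfrac1HP_hU_{h+1}+22H^2u^\beta.$$
The final bound also holds when $u=1$, by (7). Unrolling along $\pi^*$ and using $(1+1/H)^H\le e$,
$$V^*-V^{\hat\pi}\le U_1(s_1)\le60H^2\sum_h\mathbb E_{\pi^*}u_h^\beta.$$

For independent trajectories, apply Chernoff's bound to the pairs with $n\mu_h\ge8\ell$. With probability at least $1-k^{-\alpha}$, every pair has $u_h\le8\ell/(n\mu_h)$. Hence, with probability at least $1-2k^{-\alpha}$, both $\mathcal E$ and
$$U_1(s_1)\le480H^2\ell\,W_\beta(\pi^*,\mu,n)\tag{9}$$
hold. This proves the lemma for $k\ge20$. For $k<20$, we have $W_\beta\ge1/20$, so the claimed bound exceeds $H$ and is trivial. ∎

### B.3 Proof of Theorem 4.2

**Step 1: The data contain few mistakes.** Let $Z=\sum_{h,s,a}N_h(s,a)\Delta_h(s,a)$. Episode $j$ contributes a term in $[0,H^2]$ with conditional mean $V^*-V^{\pi_j^{\mathrm O}}$. Since $e^x\le1+2x$ on $[0,1]$,
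$$\mathbb E\exp\Big(H^{-2}\Big[Z-2\sum_{j<k}\big(V^*-V^{\pi_j^{\mathrm O}}\big)\Big]\Big)\le1.$$
By Markov's inequality and Cond. 2.1, with probability at least $1-2k^{-\alpha}$,
$$Z\le Z_k:=2C_1+\alpha(2C_2+H^2)\log k.\tag{10}$$
Assume (10) and $\mathcal E$. Define
$$G=\sqrt{2HZ_k}+9H^2\sqrt{SA\ell},\qquad\Gamma_k=4S\ell G^2,\qquad\bar N=\max\{N,1\}.$$

**Step 2: Accuracy at every state.** We claim that
$$U_h(s)\le G\big/\sqrt{\bar N_h(s)}.\tag{11}$$
This is trivial if $N_h(s)=0$ or $h=H$. For every visited pair with $h<H$, (1) and (7) give
$$U_h(s)\le\Delta_h(s,a)+\hat P_hU_{h+1}(s,a)+9H\sqrt{\ell/N_h(s,a)}.$$

Consider the empirical Markov chain with policy $\hat\mu$ and transitions $\hat P$. Started at $s_1$, it has occupancies $N_j/n$. Its occupancies $f_j$ when started at $(h,s)$ therefore satisfy $N_h(s)f_j\le N_j$. Unrolling along this chain and applying Cauchy–Schwarz,
$$U_h(s)\le\frac Z{N_h(s)}+9H\sum_{j\ge h}\sum_{s',a'}\sqrt{\frac{\ell f_j(s',a')}{N_h(s)}}\le\frac Z{N_h(s)}+9H^2\sqrt{\frac{SA\ell}{N_h(s)}}.$$
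Combining this with $U_h\le2H$ and $\min\{2H,Z/N\}\le\sqrt{2HZ/N}$ proves (11).

**Step 3: The occupancy recursion.** Put $\varepsilon=n^{-1/2}$ and
$$x_h=\max_s\ d_h^{\hat\pi}(s)/\bar N_h(s),$$
so that $x_1=\varepsilon^2$. Fix $h<H$ and a state $s$ with $w=d_h^{\hat\pi}(s)>0$. Put $a=\hat\pi_h(s)$ and $N'=\bar N_h(s,a)$.

Since $E_h(s,a)\ge u_h^\beta\ge(N')^{-\beta}$, (8) and (11) give one bound from the state $s$ and one from the root:
$$\sqrt w\,(N')^{-\beta}\le G\sqrt{x_h},\qquad w\,(N')^{-\beta}\le G\varepsilon.$$
Raise these to the powers $2-2\beta$ and $2\beta-1$, and multiply. This yields $(w/N')^\beta\le Gx_h^{1-\beta}\varepsilon^{2\beta-1}$, and so
$$w/N'\le G^2x_h^\gamma\varepsilon^{1-\gamma}.$$

Lemma B.1, applied to an indicator, gives $N'P_h(s'|s,a)\le2N_h(s,a,s')+2\ell$. This also holds trivially for unvisited pairs. Summing over $s$,
$$d_{h+1}^{\hat\pi}(s')\le G^2x_h^\gamma\varepsilon^{1-\gamma}\big(2N_{h+1}(s')+2S\ell\big).$$
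Thus $x_{h+1}/\varepsilon\le\Gamma_k(x_h/\varepsilon)^\gamma$. Iterating from $x_1/\varepsilon=\varepsilon$ gives
$$x_h\le\Gamma_k^{\chi-1}\varepsilon^{1+\theta}\qquad(h\le H-1).$$

**Step 4: Regret.** The greedy action at step $H$ is optimal. At earlier steps, (8) and (11) give
$$\Delta_h(s,\hat\pi_h(s))\le\frac{\Delta_h(s,\hat\pi_h(s))^2}{\Delta_{\min}}\le\frac{G^2}{\Delta_{\min}\bar N_h(s)}.$$
Therefore
$$V^*-V^{\hat\pi}=\sum_{h<H}\sum_sd_h^{\hat\pi}(s)\Delta_h(s,\hat\pi_h(s))\le\frac{SG^2}{\Delta_{\min}}\sum_{h<H}x_h\le\frac{H\Gamma_k^\chi\varepsilon^{1+\theta}}{\Delta_{\min}}.$$
This is (2). Summing over $k$ gives the regret bound, since the first episode and the failure events cost $O(H)$. ∎

### B.4 Proof of Theorem 4.5

The value of $\hat\mu$ in the empirical model is $\bar J$. On $\mathcal E$, telescoping along the empirical chain and applying (7) gives
$$|\bar J-V^{\hat\mu}|=\frac1n\Big|\sum_{h<H}\sum_{s,a}N_h(s,a)\,(\hat P_h-P_h)V_{h+1}^{\hat\mu}(s,a)\Big|\le\frac{4H}n\sum_{h,s,a}\sqrt{\ell N_h(s,a)}\le\omega.$$
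Recall that $V^{\hat\pi}\ge\hat V_1(s_1)$. In either branch of the guard, the output therefore has value at least
$$\max\{V^{\hat\mu},\ \hat V_1(s_1)-2\omega\}.$$
The offline guarantee follows from (9) and $W_{1/2}\ge n^{-1/2}$. As before, it is trivial for $k<20$.

For the regret, put $g_h=V_h^*-V_h^{\hat\mu}\in[0,H]$. At visited pairs, Lem. B.1 with $c=1/H$ gives
$$P_hg_{h+1}\le(1+1/H)\hat P_hg_{h+1}+2H^2\ell/N_h(s,a).$$
Multiply the Bellman equation for $g_h(s)$ by $N_h(s)$ and sum over $s$:
$$\sum_sN_h(s)g_h(s)\le\sum_{s,a}N_h(s,a)\Delta_h(s,a)+\Big(1+\frac1H\Big)\sum_sN_{h+1}(s)g_{h+1}(s)+2SAH^2\ell.$$
Unrolling gives $V^*-V^{\hat\mu}\le3(Z+2SAH^3\ell)/n$. Apply (10), sum over $k$, and add $O(H)$ for the first episode and the failure events. ∎
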